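# Active multiple matrix completion with shared factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner completes $K$ low-rank matrices under one budget and decides at each round which matrix to sample. We study matrices whose row spaces overlap in an arbitrary, unknown way, so that a sample from one may help any other. We determine the minimax rate, up to logarithmic factors, for every pattern of overlaps, every monotone norm of the $K$ errors and every budget. This holds when entries can be requested again and the matrices have at least as many rows as their joint rank. The rate is given by the Lovász extension of the function that counts the parameters of each subfamily. A polynomial-time algorithm, CoLocate, attains it without knowing the pattern or the noise variances. The lower bound applies even to strategies that know the pattern and choose their entries. When entries cannot be requested again, we determine the rate for the max loss. It contains an additional term, the cost of one confidence set per matrix, which can dominate. The upper bound extends to general families of related regression problems.

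## 1 Introduction

We consider a learner that divides a sampling budget among several estimation problems of unknown difficulty. This question has been studied for means (Antos et al., 2010), for linear models (Riquelme et al., 2017), and for matrix completion by Locatelli, Carpentier and Valko (2019). The algorithm of the last paper, MALocate, measures the error on each matrix with an adaptive confidence set and allocates samples accordingly. If matrix $k$ alone can be estimated from $T$ samples with error $c_k/T$, then MALocate brings the $\ell_p$ norm of the errors down to about $\|c\|_{p/(p+1)}/n$ with budget $n$. Its authors prove that this is optimal for $p=\infty$, up to logarithms.

In these works the problems interact only through the budget. Yet the application behind MALocate is market segmentation, where different regions rate the same products. Some latent tastes are common to all regions, some to a few, and some are local. A matrix then has no difficulty of its own, because its error depends on what was sampled elsewhere. The learner must discover what is shared, pay for it only once, and decide how accurately each matrix should be estimated.

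Earlier work on shared factors covers parts of this problem. Collective matrix completion uses a sampling scheme fixed in advance and a single joint rank (Gunasekar et al., 2015; Alaya and Klopp, 2019). Chen et al. (2022) choose source tasks actively for one target task. Adaptive completion and lifelong learning enlarge a subspace whenever a new column or task does not fit it (Krishnamurthy and Singh, 2013; Balcan et al., 2015), an idea that we also use. In this way Cao et al. (2022) learn $K$ noiseless linear classifiers spanning $r$ of $d$ dimensions from $\widetilde O((dr^{3/2}+Kr)/\varepsilon)$ samples. Wang et al. (2025) allow noise of known level. These lifelong results prescribe the same accuracy $\varepsilon$ for all tasks, as does collaborative PAC learning (Blum et al., 2017). For noisy collaborative classification, Hanashiro et al. (2026) show that verifying each task has an unavoidable cost.

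In this paper we find the minimax rate for an arbitrary pattern of sharing. Let $\Phi(S)$ count the parameters of the matrices in a set $S$ taken together. For the $\ell_p$ loss and $n\ge\Phi([K])$, the rate is
$$
\frac1n\max\Big\{\|c\|_{p/(p+1)}:\ c\ge0,\ \sum_{k\in S}c_k\le\Phi(S)\ \text{ for all }S\Big\}.
$$
Related problems are therefore as hard as unrelated ones that divide the shared parameters in the least favorable way. We prove the corresponding statement for every monotone norm and every budget, with an efficient adaptive algorithm and a matching lower bound. We need no spectral gap and no assumption of task diversity.

We also show that sharing changes the role of confidence sets. For unrelated matrices, the entries that are sampled twice by chance certify the error at no extra cost. For related matrices, relying on chance can be polynomially more expensive than asking again on purpose.

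## 2 Multiple matrix completion with shared factors

### 2.1 Observations and loss

The unknown matrices are $M^k\in[-1,1]^{m_k\times d}$ for $k\in[K]$. A request for an entry returns its value plus fresh centered noise of variance at most $1$. The noise law is unknown and may depend on the matrix and the entry. The learner makes at most $n\ge1$ requests under one of three protocols.

- **Uniform.** The learner chooses $k$ and receives a uniformly random entry of $M^k$. This is the protocol of Locatelli et al. (2019).
- **Replication.** The learner may also request again an entry that it has already received.
- **Free.** The learner may request any entry of any matrix.

The error on matrix $k$ is $e_k=\|\widehat M^k-M^k\|_F^2/(m_kd)$. The loss is $F(e)$, where $F$ is a given norm on $\mathbb R^K$ that is *monotone*: $|x|\le|y|$ coordinatewise implies $F(x)\le F(y)$. Weighted $\ell_p$ norms and the sum of the $q$ largest errors are examples. If $\mathcal W$ is the nonnegative part of the dual unit ball, then
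$$
F(x)=\max_{w\in\mathcal W}\langle w,x\rangle\qquad\text{for }x\ge0 .
$$

We write $\nu=n+d+\sum_km_k$ and $L=\log\nu$. The letter $C$ denotes numerical constants that may change from line to line. Operations on vectors are coordinatewise, $x(S)=\sum_{k\in S}x_k$, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.2 Sharing patterns

A *sharing pattern* is a set function
$$
\rho(S)=\dim\sum_{k\in S}V_k,
$$
where the $V_k\subseteq\mathbb R^d$ are subspaces of dimensions $r_k\in[1,m_k]$. Its joint rank is $r=\rho([K])$. The class $\mathcal M(\rho)$ contains all problems in which, for every $S$, stacking the matrices $(M^k)_{k\in S}$ gives rank at most $\rho(S)$. The parameter count of a subfamily is
$$
\Phi_\rho(S)=d\,\rho(S)+\sum_{k\in S}m_kr_k .
$$
Our upper and lower bounds hold for every pattern. They match under the following condition.

**(A)** At most $d/r$ of the matrices have fewer than $r$ rows.

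In particular, (A) holds if all $m_k\ge r$, or if $d\ge Kr$.

### 2.3 The rate

Let $\Phi$ be a monotone set function with $\Phi(\emptyset)=0$ and $\Phi(\{k\})\ge1$ for all $k$. Its Lovász extension and the associated rate are
$$
\widehat\Phi(z)=\int_0^\infty\Phi(\{k:z_k>u\})\,du,\qquad
\mathcal R(\Phi,n)=\min\Big\{F\Big(\frac1{1+z}\Big):\ z\ge0,\ \widehat\Phi(z)\le n\Big\}.
$$
Here $z_k$ is the precision sought for matrix $k$. If $z_1\ge\dots\ge z_K$, then $\widehat\Phi(z)=\sum_kz_k(\Phi([k])-\Phi([k-1]))$. Thus each parameter is paid for once, at the highest precision required by a matrix that uses it.

Let $\mathcal P(\Phi)=\{c\ge0:c(S)\le\Phi(S)\text{ for all }S\}$.

**Lemma 1.** *The rate is nondecreasing in $\Phi$, and:*

*(a) $\langle c,z\rangle\le\widehat\Phi(z)$ for $c\in\mathcal P(\Phi)$ and $z\ge0$;*

*(b) $\mathcal R(\lambda\Phi,n)=\mathcal R(\Phi,n/\lambda)\le\lambda\mathcal R(\Phi,n)$ for $\lambda\ge1$;*

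*(c) $\mathcal R(\Phi+\Phi',n)\le2\mathcal R(\Phi,n)+2\mathcal R(\Phi',n)$;*

*(d) $\mathcal R(\Phi,n)\ge F(\mathbf 1)/(1+n)$.*

*Proof.* Monotonicity is immediate. For (a), integrate $c(\{z>u\})\le\Phi(\{z>u\})$. For (b), replace $z$ by $z/\lambda$. For (c), take the coordinatewise minimum of the two optimizers at budget $n/2$ and use (b). For (d), every feasible $z$ has $z_k\le n$. ∎

The function $\Phi_\rho$ is submodular. We use two facts of Edmonds (1970) about monotone submodular $\Phi$. First, $\widehat\Phi(z)=\max_{c\in\mathcal P(\Phi)}\langle c,z\rangle$, so $\widehat\Phi$ is convex. Second, every $c\in\mathcal P(\Phi)$ with $c([K])=\Phi([K])$ is a convex combination of *greedy vectors*, whose coordinates are the increments of $\Phi$ along an ordering of $[K]$.

To recover the formula of the introduction, put $\Gamma=\inf\{\widehat\Phi(1/\varepsilon):\varepsilon>0,\ F(\varepsilon)\le1\}$. Since $\widehat\Phi(1+z)=\Phi([K])+\widehat\Phi(z)$,
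$$
\frac{\Gamma}{n+\Phi([K])}\le\mathcal R(\Phi,n)\le\frac\Gamma n. \tag{1}
$$
For submodular $\Phi$ and $F=\ell_p$, the minimax theorem and Hölder's inequality give
$$
\Gamma=\max_{c\in\mathcal P(\Phi)}\ \inf_{\|\varepsilon\|_p\le1}\sum_k\frac{c_k}{\varepsilon_k}=\max_{c\in\mathcal P(\Phi)}\|c\|_{p/(p+1)} . \tag{2}
$$

## 3 CoLocate algorithm

CoLocate keeps an estimator $\widehat M^k$ and an upper confidence bound $b_k$ on its error for each matrix. It also keeps one subspace of $\mathbb R^d$, the *dictionary*, with orthogonal projector $P$. Below, $C_0$ is a sufficiently large numerical constant.

**Algorithm 1: CoLocate.** Input: $n$, $F$ and the dimensions.

1. Set $\widehat M^k=0$ and $b_k=1$ for all $k$. Set $P=0$ and $\tau=\lfloor n/(C_0L^4)\rfloor$.
2. Repeat for $\tau$ rounds, stopping early if the budget runs out:
   - Find $w\in\mathcal W$ with $\langle w,b\rangle=F(b)$. Draw $k$ with probability $w_kb_k/F(b)$.
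   - Independently draw a *size* $T\in\{1,2,4,\dots\}\cap[1,\tau]$ with probability proportional to $1/T$.
   - Compute $\widetilde M=\mathtt{Refine}(k,T)$ and $\beta=\mathtt{Certify}(k,\widetilde M,T)$.
   - If $\beta\le b_k/2$, set $\widehat M^k=\widetilde M$ and $b_k=\beta$.
3. Output $(\widehat M^k,b_k)_{k\in[K]}$.

Every call to a sub-procedure uses fresh observations. The algorithm runs in polynomial time whenever $w$ can be computed in polynomial time.

**Computing the estimator.** Put $A^k=M^k/\sqrt{m_kd}$, so that $\|A^k\|_F\le1$. We estimate projections of $A^k$ by a truncated mean in the manner of Minsker (2018). We then threshold singular values, as is standard (Koltchinskii et al., 2011).

**Proposition 1** (spectral estimate). *For any orthogonal projector $P$, a procedure $\mathtt{Sketch}(k,P,T)$ uses at most $CLT$ uniform requests and returns $\widetilde A=\widetilde AP$ such that, with probability at least $1-\nu^{-10}$,*
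$$
\|\widetilde A-A^kP\|^2\le(m_k+\operatorname{rank}P)/T .
$$

**Algorithm 2: $\mathtt{Refine}(k,T)$.**

1. Let $\widetilde A=\mathtt{Sketch}(k,I,T)$ and $\lambda=\sqrt{(m_k+d)/T}$.
2. Add to the dictionary the right singular vectors of $\widetilde A(I-P)$ with singular value at least $3\lambda$. Update $P$.
3. Let $A'=\mathtt{Sketch}(k,P,T)$ and $\mu=\sqrt{(m_k+\operatorname{rank}P)/T}$.
4. Set the singular values of $A'$ that are at most $\mu$ to zero. Multiply by $\sqrt{m_kd}$, clip the entries to $[-1,1]$, and return the result.

**Estimating the error.** Set
$$
\kappa_k=\sqrt{m_kd}\ \text{ in the uniform protocol},\qquad\kappa_k=1\ \text{ otherwise}.
$$

**Proposition 2** (confidence bound). *Let $T\le n$, and let $\widetilde M$ have entries in $[-1,1]$ and error $e$. A procedure $\mathtt{Certify}(k,\widetilde M,T)$ uses at most $CL^3T$ requests and returns $\beta>0$ such that, with probability at least $1-\nu^{-10}$,*
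$$
e\le\beta\le144\,e+\kappa_k/T .
$$

The uniform version is a variant of the statistic of Carpentier et al. (2018). The replication version measures many entries roughly and a few entries accurately, following the work-investment idea of Levin (1987).

**The sampling criterion.** Each matrix is chosen in proportion to its contribution $w_kb_k$ to the certified loss. For $F=\ell_p$ this is proportional to $b_k^p$, a randomized counterpart of the MALocate index.

The right sample size cannot be read from $b_k$. The error may lie inside the dictionary, where it is cheap to remove, or in an unknown number of missing directions. We therefore give every size the same expected share of the budget, as in the restart schedule of Luby et al. (1993).

## 4 Analysis

### 4.1 Upper bound on the loss of CoLocate

**Theorem 1.** *Let $\Phi^+_\rho(S)=\Phi_\rho(S)+\sum_{k\in S}(rr_k+\kappa_k)$. For every pattern $\rho$ and every problem in $\mathcal M(\rho)$, with probability at least $1-\nu^{-8}$, CoLocate satisfies $e_k\le b_k$ for all $k$ and*
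$$
F(e)\le F(b)\le CL^7\,\mathcal R(\Phi_\rho^+,n).
$$
*Moreover, $\mathbb EF(e)\le CL^7\mathcal R(\Phi_\rho^+,n)$.*

The proof is in Appendix A. Let $x_k$ count the dictionary directions obtained from matrix $k$. A determinant argument gives $x(S)\le2L\rho(S)$ for all $S$ at once, whatever the order of sampling. By Lemma 1(a), the useful work on the way to any precision vector $z$ is then bounded by the Lovász extension at $z$, up to logarithms. The sampling criterion keeps doing useful work until the loss is comparable to that of $z$. The algorithm never needs to know the best $z$.

### 4.2 Lower bounds

**Theorem 2.** *For every pattern $\rho$, every monotone norm $F$ and every strategy in the free protocol, even one that knows $\rho$,*
$$
\sup_{\mathcal M(\rho)}\mathbb EF(e)\ge\frac{\mathcal R(\Phi_\rho,n)}{4000\,L^2}.
$$
*This holds with standard Gaussian noise.*

The proof is in Appendix B. The difficulty is that matrices cannot be perturbed one at a time without violating the rank constraints. Also, an arbitrary realization of $\rho$ may be easy, for instance when its subspaces are nearly parallel. We split the pattern into layers using the decomposition of Fujishige (1980). We then move each layer into radial isotropic position (Barthe, 1998; Forster, 2002), where no choice of rows is especially informative.

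Under (A), $\sum_{k\in S}rr_k\le\Phi_\rho(S)$. With replication this gives $\Phi_\rho^+\le3\Phi_\rho$, and our main result follows.

**Corollary 1** (minimax rate). *Assume (A). In both the replication and the free protocol, for every $\rho$, $F$ and $n$,*
$$
\frac{\mathcal R(\Phi_\rho,n)}{4000L^2}\ \le\ \inf_{\text{strategies}}\ \sup_{\mathcal M(\rho)}\mathbb EF(e)\ \le\ CL^7\,\mathcal R(\Phi_\rho,n).
$$
*CoLocate attains the upper bound without knowing $\rho$.*

Once the learner can repeat a question, choosing the entries therefore gains at most logarithmic factors in the minimax sense. Without repetition there is a further cost. Put $\Psi(S)=\sum_{k\in S}\sqrt{m_kd}$.

**Theorem 3.** *Consider any pattern $\rho$ and any strategy in the uniform protocol.*

*(a) If $F(e)=\max_k\omega_ke_k$ with weights $\omega_k>0$, then $\sup_{\mathcal M(\rho)}\mathbb EF(e)\ge\mathcal R(\Psi,n)/1000$.*

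*(b) Let $F$ be any monotone norm. Suppose the strategy outputs $b\ge0$ with $\mathbb P(e_k\le b_k)\ge0.9$ for every $k$ and every problem in $\mathcal M(\rho)$. Then $\sup_{\mathcal M(\rho)}\mathbb EF(b)\ge\mathcal R(\Psi,n)/1000$.*

The proof, in Appendix C, hides a small signal in one matrix. It is a matrix analogue of the verification cost found by Hanashiro et al. (2026). Theorems 1–3 and Lemma 1 give the rate in the original protocol.

**Corollary 2** (max loss, uniform protocol). *Assume (A). For every weighted max loss, the minimax risk in the uniform protocol is $\mathcal R(\Phi_\rho+\Psi,n)$ up to logarithmic factors, and CoLocate attains it.*

### 4.3 Other regression problems

The sampling criterion does not use the matrix structure. Suppose task $k$ yields pairs $(X,Y)$ with $X\sim P_k$, $|Y|\le1$ and regression function $f_k$. The $P_k$ are unknown, and a fresh label can be requested at any point already received. Let $e_k=\|\widehat f_k-f_k\|^2_{L^2(P_k)}$, and in this subsection put $\nu=n+K+1$.

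For each nonempty $S$, fix a prior $\pi_S$ on countably many tuples $(g_k)_{k\in S}$ of functions with values in $[-1,1]$.

**Theorem 4.** *There is a strategy, depending only on $n$, $F$ and the priors, with the following property. Let $\alpha\in\mathbb R_+^K$, and let $H$ be a monotone set function with $H(\emptyset)=0$. Suppose that for every nonempty $S$ some tuple $g^S$ satisfies*
$$
\pi_S(g^S)\ge e^{-H(S)},\qquad\|g^S_k-f_k\|^2_{L^2(P_k)}\le\alpha_k\quad(k\in S).
$$
*Put $\Phi(S)=H(S)+|S|$. Then, with probability at least $1-\nu^{-8}$,*
$$
F(e)\le CL^6\,\mathcal R(\Phi,n)+CL^2F(\alpha).
$$

The proof is in Appendix D. The theorem covers any sharing, exact or approximate, that shortens the joint description of subfamilies. For example, if $(f_1,\dots,f_K)$ lies in a known finite class $\mathcal F$, the max loss is $\widetilde O((\log|\mathcal F|+K)/n)$. This strategy is not efficient in general.

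## 5 Examples

**A common pool of factors.** Let each matrix have $m$ rows and rank at most $s$, and let the joint rank be at most $r$, where $s\le r\le\min(m,d,Ks)$. The pattern is $\rho(S)=\min(s|S|,r)$. For $n\ge Ks(m+d)$, the max loss has the following orders, up to logarithms.

| Strategies | Max loss |
|---|---|
| Separate estimators (the MALocate guarantee) | $Ks(m+d)/n$ |
| Minimax, allocation fixed in advance | $Ks(m+d)/n$ |
| Minimax, uniform protocol | $(rd+Ksm+K\sqrt{md})/n$ |
| Minimax, replication or free protocol | $(rd+Ksm)/n$ |

For the lower bound in the second line, set all matrices except the least sampled one to zero and apply Theorem 2 with $K=1$. An equal split attains it.

With $r,s,m$ bounded and $K=d$, the last three rates are $d^2/n$, $d^{3/2}/n$ and $d/n$. Active allocation thus gives a polynomial gain even when all ranks are known, and replication gives a second one.

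**Groups of regions.** Suppose rank-one matrices with $m\ge r$ rows form $r$ unknown groups of sizes $K_1,\dots,K_r$, with one independent direction per group. By concavity, the maximum in (2) splits each group's $d$ shared parameters equally:
$$
\Gamma=\Big(\sum_jK_j\,(m+d/K_j)^{p/(p+1)}\Big)^{(p+1)/p}.
$$
Take $p=1$, $d\ge Km$ and $K\ge r^2$. Equal groups give $\Gamma\asymp dKr$. One large group and $r-1$ singletons give $\Gamma\asymp dK$. The individual ranks and the joint rank therefore do not determine the rate.

**A guarantee for every customer.** Treat each row of a bounded $m\times d$ matrix of rank $r$ as its own matrix. With replication, Theorem 1 bounds the mean squared error of *every* row by $CL^7r(m+d)/n$. For $n\ge r(m+d)$, Theorem 2 with $K=1$ shows that this order is necessary even for the average row. The example also shows that the term $rr_k$ in Theorem 1 cannot always be removed when (A) fails.

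## 6 Conclusion and discussion

The difficulty of completing related matrices actively is described by one set function, the joint parameter count. Under (A) and with replication, its Lovász extension gives the minimax rate for every monotone norm, and adapting to it costs only logarithmic factors. Without replication, a learner that controls the max loss must also pay for a confidence set for each matrix, whether or not it reports one.

We have not optimized the logarithms. Our bounds need not match when (A) fails. In the uniform protocol, the estimation rate for other norms remains open when $\Psi$ dominates. Finally, approximate sharing is handled only by the inefficient strategy of Theorem 4.

## A Upper bound for CoLocate

### A.1 Proof of Proposition 1

Write $m=m_k$ and $v=2(m+\operatorname{rank}P)$. From an observation $Y$ of a uniform entry $(i,j)$, form $Z=\sqrt{md}\,YE_{ij}P$, where $E_{ij}$ is the matrix unit. Since $\mathbb E[Y^2\mid i,j]\le2$,
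$$
\mathbb EZ=A^kP,\qquad\mathbb EZZ^\top\preceq2(\operatorname{rank}P)I,\qquad\mathbb EZ^\top Z\preceq2mP .
$$
The procedure averages $N$ independent copies of $Z\mathbf 1\{\|Z\|\le u\}$, with $u=\sqrt{vN/L}$.

As $Z$ has rank at most one, $|a^\top Za'|\,\|Z\|=\|Z^\top a\|\,\|Za'\|$ for unit vectors $a,a'$. By Cauchy–Schwarz, the truncation bias therefore has operator norm at most $v/u$.

The centered summands have norm at most $2u$, and both of their second-moment matrices have norm at most $v$. By the matrix Bernstein inequality (Tropp, 2012), their average has norm at most $C(\sqrt{vx/N}+ux/N)$ with probability at least $1-(m+d)e^{-x}$. With $x=11L$, the total error is at most $C\sqrt{vL/N}$. Taking $N$ to be a large constant times $LT$ proves the claim. ∎

### A.2 Proof of Proposition 2

Let $D=M^k-\widetilde M$. Then $|D|\le2$ entrywise, and $e=\mathbb ED(X)^2$ for a uniform entry $X$. In both cases below, the procedure returns $\max(\beta,1/T)$, which preserves the bounds.

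*Uniform protocol.* Take $N=240T$ observations with residuals $R_t=Y_t-\widetilde M(X_t)$, and set
$$
U=\frac{m_kd}{N(N-1)}\sum_{s\ne t}\mathbf 1\{X_s=X_t\}R_sR_t .
$$
Then $\mathbb EU=e$ and $\mathbb E[R_t^2\mid X_t]\le5$. The kernel has second moment at most $25\kappa_k^2$. Its conditional mean given one observation is $R_tD(X_t)$, which has second moment at most $5e$. Hence
$$
\operatorname{Var}U\le20e/N+100\kappa_k^2/N^2 .
$$
Chebyshev's inequality gives $|U-e|\le e/2+60\kappa_k/N$ with probability at least $3/4$. The median $\bar U$ of $\lceil CL\rceil$ copies satisfies this bound with probability at least $1-\nu^{-10}$. Then $\beta=2\bar U+120\kappa_k/N$ lies in $[e,\,3e+\kappa_k/T]$.

*Replication protocol.* Let $N=2^J$ be the least power of two that is at least $18C_1LT$, where $C_1$ is a large constant. For each $j=0,\dots,J$, draw $N2^{-j}$ uniform entries. Estimate $D$ at each of them by the median of $\lceil CL\rceil$ means of $16\cdot2^j$ requests. With probability at least $1-\nu^{-10}/2$, every estimate at every level $j$ is accurate to within $2^{-j/2}/2$. The total cost is at most $CL^3T$.

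Let $Q$ count, over all levels, the estimates of absolute value at least $2^{-j/2}$. On the event above, $Q^-\le Q\le Q^+$. Here $Q^-$ counts the draws with $2^{-j}\le4D(X)^2/9$, and $Q^+$ counts those with $2^{-j}\le4D(X)^2$. Both are sums of independent Bernoulli variables.

The sum $\sum_{j=0}^J2^{-j}\mathbf 1\{2^{-j}\le u\}$ is at most $2u$. For $0\le u<2$ it is at least $u/2-1/N$. Therefore
$$
\mathbb EQ^+\le8Ne,\qquad\mathbb EQ^-\ge2Ne/9-1 .
$$
Chernoff bounds now give $Ne/9-C_1L\le Q\le16Ne+C_1L$, with overall probability at least $1-\nu^{-10}$. Set $\beta=9(Q+C_1L)/N$. ∎

### A.3 The sampling criterion

We analyze all $\tau$ rounds without early stopping. The sizes are independent, bounded by $\tau$, and have mean at most $1+\log_2\tau$. By a Chernoff bound, with probability at least $1-\nu^{-10}$,
$$
\text{the sum of all sizes is at most }CL\tau. \tag{3}
$$
A round of size $T$ makes at most $CL^3T$ requests. For $C_0$ large, (3) therefore implies that the budget is not exceeded.

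The next lemma charges the work to an unknown target $z\ge0$, in the spirit of greedy covering arguments (Koufogiannakis and Young, 2013). Put $\varepsilon=1/(1+z)$. Call $k$ *late* in a round if $b_k>2\varepsilon_k$ at its start. Since $b_k\le1$, a late index has $z_k>1$, and so
$$
1/b_k\le z_k. \tag{4}
$$

**Lemma 2.** *Let $\tau\ge1$ and $B=\tau/(88L)$. Suppose that in each round every late $k$ is assigned a power of two $T_k^*\in[1,B]$, determined by the past and the true problem. Call a round useful if it draws a late $k$ and the size $T_k^*$. Suppose that on an event $\mathcal E$ the sizes of the useful rounds sum to at most $B$. Then the final bounds satisfy*
$$
\mathbb P\big(\mathcal E\cap\{F(b)>4F(\varepsilon)\}\big)\le\nu^{-10}.
$$

*Proof.* Let $X_t\in[0,B]$ be the size of round $t$ if it is useful, and $0$ otherwise. Let $I_t$ indicate that $F(b)>4F(\varepsilon)$ at the start of round $t$. If $I_t=1$, the probability of drawing an index that is not late is at most
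$$
\frac{2\langle w,\varepsilon\rangle}{F(b)}\le\frac{2F(\varepsilon)}{F(b)}\le\frac12 .
$$
Each size $T$ has probability at least $1/(2T)$. Thus $\mathbb E[X_t\mid\text{past}]\ge1/4$ when $I_t=1$.

Using $e^{-x}\le1-x/2$ on $[0,1]$ and conditioning successively, we obtain
$$
\mathbb E\prod_{t\le\tau}I_te^{-X_t/B}\le e^{-\tau/(8B)}=e^{-11L}.
$$
The quantity $F(b)$ never increases. On the event in the statement, all $I_t$ therefore equal $1$ and the product is at least $e^{-1}$. Markov's inequality and $L\ge1$ finish the proof. ∎

### A.4 Growth of the dictionary

Let $\mathcal E$ be the event that (3) holds and that every call to $\mathtt{Sketch}$ and $\mathtt{Certify}$ meets its guarantee. Its complement has probability at most $(3n+1)\nu^{-10}$. On $\mathcal E$ we have $e\le b$ at all times.

Let $x_k$ be the number of directions added in rounds that draw $k$. The following argument is related to the volume argument of Cao et al. (2022). It needs only constant relative accuracy and applies to all subsets at once.

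**Lemma 3.** *On $\mathcal E$, we have $x(S)\le2L\rho(S)$ for every $S$. In particular, $\operatorname{rank}P\le2Lr$ at all times.*

*Proof.* Let $W$ be the sum of the row spaces of $(M^k)_{k\in S}$, so that $\dim W\le\rho(S)$. On $W$, consider the quadratic form
$$
q(y)=\|(I-P)y\|^2+\|y\|^2/n .
$$
It never increases during the run. Its determinant starts at $(1+1/n)^{\dim W}$ and stays at least $n^{-\dim W}$.

Suppose a round with $k\in S$ adds $s$ directions, changing $P,q$ to $P',q'$. Let $u$ be a unit vector in the span of the corresponding $s$ left singular vectors of $\widetilde A(I-P)$. Put $y=(A^k)^\top u\in W$, so that $\|y\|\le1$. We have
$$
\|(I-P)\widetilde A^\top u\|\ge3\lambda,\qquad(I-P')\widetilde A^\top u=0,\qquad\|\widetilde A-A^k\|\le\lambda .
$$
Hence $\|(I-P)y\|\ge2\lambda$ and $\|(I-P')y\|\le\lambda$. Since $\lambda^2\ge1/n$, this gives $q'(y)\le2\lambda^2\le q(y)/2$.

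In particular $y\ne0$, so $(A^k)^\top$ is injective on that span. Thus $q'\le q/2$ on an $s$-dimensional subspace of $W$, while $q'\le q$ on all of $W$. By the min–max principle, $\det q'\le2^{-s}\det q$. It follows that $x(S)\le\rho(S)\log_2(1+n)\le2L\rho(S)$. ∎

### A.5 Proof of Theorem 1

If $n\le CL^7$, the bound on $F(b)$ follows from $b\le\mathbf 1$ and Lemma 1(d). We may therefore assume $\tau\ge1$ and $B\ge n/(CL^5)$. Let $z$ attain $\mathcal R(\Phi_\rho^+,n/(C_2L^7))$, with $C_2$ large. Put $a_k=r_k(m_k+r)+\kappa_k$.

We first bound the error of $\mathtt{Refine}$ on $\mathcal E$. By Weyl's inequality, the thresholded matrix in its step 4 has rank at most $r_k$. It is within $2\mu$ of $A^kP$ in operator norm, and its rows lie in the dictionary. Clipping can only reduce the error. By Pythagoras' theorem and Lemma 3, the returned matrix has error at most
$$
\|A^k(I-P)\|_F^2+\frac{8r_k(m_k+2Lr)}{T}. \tag{5}
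$$
The bound remains true with $P$ taken at the start of the round, because the dictionary only grows.

We now define $T_k^*$ for a late $k$, using the state at the start of the round.

*Case 1: $\|A^k(I-P)\|_F^2\le b_k/576$.* Let $T_k^*$ be the least power of two that is at least $10^4La_k/b_k$. On $\mathcal E$, Proposition 2 and (5) show that a useful round gives
$$
\beta\le b_k/4+2304La_k/T_k^*\le b_k/2 .
$$
So $b_k$ is at least halved. By (4), the values of $1/b_k$ in such rounds sum to at most $2z_k$. The useful rounds of this case have total size at most $CL\sum_ka_kz_k$.

*Case 2: $\|A^k(I-P)\|_F^2>b_k/576$.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A^k(I-P)$. Since $\sum_{i\le r_k}1/i\le2L$, there is a least $i\le r_k$ with $\sigma_i^2\ge b_k/(1152Li)$. Let $T_k^*$ be the least power of two that is at least
$$
16\cdot1152\,L\,i\,(m_k+d)/b_k .
$$
At this size $\sigma_i\ge4\lambda$. On $\mathcal E$, Weyl's inequality shows that a useful round adds at least $i$ directions. By (4), its size is at most $CL(m_k+d)z_k$ per added direction. By Lemmas 3 and 1(a), the useful rounds of this case have total size at most
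$$
CL\sum_k(m_k+d)x_kz_k\le CL^2\Big(\sum_km_kr_kz_k+d\,\widehat\rho(z)\Big).
$$

On $\mathcal E$, the total useful size is thus at most $CL^2\widehat{\Phi_\rho^+}(z)$, which is at most $B$ for $C_2$ large. In both cases, (4) also gives $T_k^*\le CL\Phi_\rho^+(\{k\})z_k\le B$, whether or not $\mathcal E$ holds.

Lemmas 2 and 1(b) now give
$$
F(e)\le F(b)\le4\mathcal R\big(\Phi_\rho^+,n/(C_2L^7)\big)\le4C_2L^7\,\mathcal R(\Phi_\rho^+,n),
$$
except with probability $(3n+2)\nu^{-10}\le\nu^{-8}$. The bound in expectation follows from $F(e)\le4F(\mathbf 1)$ and Lemma 1(d). ∎

## B Lower bound for every pattern and every norm

### B.1 Two lemmas

**Lemma 4.** *Let $g_1,\dots,g_q$ be independent standard Gaussian vectors, and let $0<\eta\le1$. A strategy adaptively collects observations $\sqrt\eta\langle u,g_l\rangle+\mathcal N(0,1)$ with known vectors $\|u\|\le1$. It may also observe other parameters, independent of the $g_l$. Let $t$ be the expected number of observations of the $g_l$. Then, for every nonzero $\Sigma\succeq0$,*
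$$
\frac1q\sum_{l=1}^q\mathbb E\operatorname{tr}\big(\Sigma\operatorname{Cov}(g_l\mid\text{data})\big)\ge\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma+\|\Sigma\|\,t/q}.
$$

*Proof.* The factors of the likelihood that describe the strategy's choices do not involve the parameters. The posterior covariance of $g_l$ is therefore $(I+H_l)^{-1}$, where $H_l$ is the sum of $\eta uu^\top$ over its observations. Cauchy–Schwarz gives
$$
\operatorname{tr}\big(\Sigma(I+H_l)^{-1}\big)\ge\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}(\Sigma(I+H_l))}\ge\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma+\|\Sigma\|\operatorname{tr}H_l}.
$$
Apply Jensen's inequality with $\sum_l\mathbb E\operatorname{tr}H_l\le t$. ∎

The next lemma is a form of the Barthe–Forster theorem. We include a proof.

**Lemma 5.** *Let the subspaces $(V'_k)_{k\in D}$ span a Euclidean space $E$ of dimension $s$. Let $x\ge0$ satisfy $x(D)=s$ and $x(S)\le\dim\sum_{k\in S}V'_k$ for all $S\subseteq D$. Then there are an invertible map $G$ of $E$, unit vectors $u_{k,i}\in GV'_k$ and weights $y_{k,i}\ge0$, indexed by $i\le\dim V'_k$, such that*
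$$
\sum_iy_{k,i}=x_k,\qquad\sum_{k,i}y_{k,i}u_{k,i}u_{k,i}^\top\preceq2I .
$$

*Proof.* Fix a basis $(v_{k,i})_i$ of each $V'_k$. Scanning these bases along an ordering of $D$ extracts a basis of $E$. The numbers of vectors taken from each $k$ form the greedy vector of that ordering. By Edmonds' theorem, there is thus a random basis $\mathcal B$ whose inclusion probabilities $y_{k,i}$ satisfy $\sum_iy_{k,i}=x_k$.

For invertible $G$, Hadamard's inequality gives
$$
\varphi(G):=\sum_{k,i}y_{k,i}\log\|Gv_{k,i}\|^2-\log\det(G^\top G)\ \ge\ \mathbb E\log\big((\det\mathcal B)^2\big)>-\infty .
$$
Choose $G$ with $\varphi(G)\le\inf\varphi+1/4$. Put $u_{k,i}=Gv_{k,i}/\|Gv_{k,i}\|$ and $\Sigma=\sum y_{k,i}u_{k,i}u_{k,i}^\top$. The matrix $\Sigma$ is positive definite with trace $s$. Using $\log t\le t-1$ and $\sum y_{k,i}u_{k,i}^\top\Sigma^{-1}u_{k,i}=s$, we get
$$
-\tfrac14\le\varphi(\Sigma^{-1/2}G)-\varphi(G)=\sum_{k,i}y_{k,i}\log(u_{k,i}^\top\Sigma^{-1}u_{k,i})+\log\det\Sigma\le\log\det\Sigma .
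$$
The eigenvalues of $\Sigma$ therefore satisfy $\sum_l(\lambda_l-1-\log\lambda_l)\le1/4$. Each term is nonnegative and $1-\log2>1/4$, so every $\lambda_l<2$. ∎

### B.2 Proof of Theorem 2

Write $\Phi_\rho=\Phi_1+\Phi_2$, with $\Phi_1=d\rho$ and $\Phi_2(S)=\sum_{k\in S}m_kr_k$. By Lemma 1(c), it suffices to prove the lower bound $\mathcal R(\Phi,n)/(960L^2)$ for each $\Phi\in\{\Phi_1,\Phi_2\}$.

**Step 1: reduction to a weighted sum and a Gaussian prior.** The set $\mathcal Z=\{z\ge0:\widehat\Phi(z)\le n\}$ is compact and convex. By the minimax theorem, there is $w\in\mathcal W$ with
$$
\mathcal R(\Phi,n)=\min_{z\in\mathcal Z}\sum_k\frac{w_k}{1+z_k}. \tag{6}
$$
Put $\eta=1/(40L)$. We will construct a prior under which the rank constraints always hold, every entry is centered Gaussian with variance at most $\eta$, and
$$
\mathbb E\langle w,e\rangle\ge\frac{\eta}{12L}\mathcal R(\Phi,n). \tag{7}
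$$

To see that this suffices, assume without loss of generality that the estimators have entries in $[-1,1]$. Let $\mathcal O$ be the event that some true entry falls outside $[-1,1]$. On $\mathcal O$, each $e_k$ is at most four times the largest squared entry. There are at most $\nu^2$ entries, so Cauchy–Schwarz and the Gaussian tail bound give
$$
\mathbb E[e_k\mathbf 1_{\mathcal O}]\le10\eta\,\nu^2e^{-1/(4\eta)}=10\eta\,\nu^{-8}\le\frac{\eta}{24L(1+n)} .
$$
By Lemma 1(d), $\langle w,\mathbf 1\rangle\le(1+n)\mathcal R(\Phi,n)$. Hence (7) implies
$$
\sup_{\mathcal M(\rho)}\mathbb EF(e)\ge\mathbb E[\langle w,e\rangle\mathbf 1_{\mathcal O^c}]\ge\frac{\eta}{24L}\mathcal R(\Phi,n)=\frac{\mathcal R(\Phi,n)}{960L^2}.
$$

**Step 2: layers, for $\Phi=\Phi_1$.** For indices with $w_k=0$, set $M^k=0$ and $z_k=0$, and discard them. Start from $S_0=\emptyset$. Until all indices are used, choose $S_j\supsetneq S_{j-1}$ to maximize
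$$
\frac{w(S)-w(S_{j-1})}{\rho(S)-\rho(S_{j-1})}\qquad\text{over }S\supsetneq S_{j-1},
$$
and call the maximum $\theta_j$.

The denominators are positive. For $j=1$ this follows from $r_k\ge1$. For $j>1$, a superset of $S_{j-1}$ with the same rank would have been a better choice at step $j-1$. Also $\theta_{j+1}\le\theta_j$, since otherwise $S_{j+1}$ would have been a better choice at step $j$.

Put $D_j=S_j\setminus S_{j-1}$ and $\rho_j=\rho(S_j)-\rho(S_{j-1})$. Let $E_j$ be the orthogonal complement of $\sum_{k\in S_{j-1}}V_k$ in $\sum_{k\in S_j}V_k$. For $k\in D_j$, let $V'_k$ be the projection of $V_k$ on $E_j$, and set $x_k=w_k/\theta_j$. For $S\subseteq D_j$, the choice of $S_j$ gives
$$
x(S)\le\rho(S\cup S_{j-1})-\rho(S_{j-1})=\dim\sum_{k\in S}V'_k ,
$$
with equality at $S=D_j$. Lemma 5 provides vectors $u_{k,i}\in E_j$ and weights $y_{k,i}$ in each layer.

**Step 3: the prior for $\Phi_1$.** Fix $k\in D_j$. Let $s=\dim V_k'\le m_k$ and $p_{k,i}=y_{k,i}/x_k$. The fractional parts of the $s$ numbers $m_kp_{k,i}$ sum to an integer $\ell$. Round up the $\ell$ numbers with the largest fractional parts and round the others down. This gives integers $n_{k,i}$ with sum $m_k$. The parts rounded down sum to at most $\ell(s-\ell)/s\le m_k/4$, so
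$$
\sum_i\min(p_{k,i},\,n_{k,i}/m_k)\ge3/4. \tag{8}
$$

Independently for each layer, let $B_j$ have $d$ independent standard Gaussian columns in $E_j$. Give $M^k$ exactly $n_{k,i}$ rows equal to $\sqrt\eta\,u_{k,i}^\top B_j$. Every entry has variance $\eta$. By submodularity, the stack indexed by any set $S$ has rank at most
$$
\sum_j\big[\rho((S\cap D_j)\cup S_{j-1})-\rho(S_{j-1})\big]\le\sum_j\big[\rho(S\cap S_j)-\rho(S\cap S_{j-1})\big]\le\rho(S).
$$

Define
$$
\Sigma_j=\sum_{k\in D_j}x_k\sum_i\min(p_{k,i},\,n_{k,i}/m_k)\,u_{k,i}u_{k,i}^\top .
$$
Then $\Sigma_j\preceq2I$, and $3\rho_j/4\le\operatorname{tr}\Sigma_j\le\rho_j$ by (8). Let $t_j$ be the expected number of requests in layer $j$, and put $\zeta_j=t_j/(d\rho_j)$. The posterior mean squared error at an entry is at least its posterior variance. Lemma 4, applied to the columns of $B_j$, therefore gives
$$
\sum_{k\in D_j}x_k\,\mathbb Ee_k\ge\eta\,\frac{(3\rho_j/4)^2}{\rho_j+2t_j/d}\ge\frac\eta4\cdot\frac{\rho_j}{1+\zeta_j}.
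$$
Consequently,
$$
\mathbb E\langle w,e\rangle\ge\frac\eta4\min\Big\{\sum_j\frac{\theta_j\rho_j}{1+\zeta_j}:\ \zeta\ge0,\ d\sum_j\rho_j\zeta_j\le n\Big\}.
$$

By the Lagrange conditions, the minimizer has the form $\zeta_j^*=(\gamma\sqrt{\theta_j}-1)_+$ for some $\gamma>0$. It is nonincreasing in $j$. Set $z_k=\zeta_j^*$ for $k\in D_j$. The level sets of $z$ are among the $S_j$, so $\widehat{\Phi_1}(z)=d\sum_j\rho_j\zeta^*_j\le n$. Since $\theta_j\rho_j=w(D_j)$, the minimum above equals $\sum_kw_k/(1+z_k)$. By (6), it is at least $\mathcal R(\Phi_1,n)$. This proves (7) for $\Phi_1$.

**Step 4: the prior for $\Phi_2$.** We work again with all $K$ indices. Identify $\sum_kV_k$ with $\mathbb R^r$, and let the columns of $O_k\in\mathbb R^{r\times r_k}$ be an orthonormal basis of $V_k$.

For a unit vector $o$ and a uniformly random unit vector $h$, we have $\mathbb P(\langle o,h\rangle^2>6L/r)\le2\nu^{-3}$. A union bound over at most $\nu^2$ pairs gives an orthonormal basis $h_1,\dots,h_r$ with
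$$
\|O_k^\top h_l\|^2\le6Lr_k/r\qquad\text{for all }k,l .
$$
Let $H\in\mathbb R^{r\times d}$ consist of $\lfloor d/r\rfloor$ copies of this basis, followed by zero columns. Put $U_k=\sqrt{r/(6Lr_k)}\,O_k^\top H$. The columns of $U_k$ have norm at most $1$, and
$$
\frac{U_kU_k^\top}{d}=\frac{a}{r_k}I,\qquad a=\frac{r\lfloor d/r\rfloor}{6Ld}\ge\frac1{12L}.
$$

Set $M^k=\sqrt\eta\,G_kU_k$, with independent standard Gaussian matrices $G_k\in\mathbb R^{m_k\times r_k}$. The rows of $M^k$ lie in $H^\top V_k$, so all rank constraints hold. Every entry has variance at most $\eta$.

Let $t_k$ be the expected number of requests to $M^k$. Lemma 4, applied to the rows of $G_k$ with $\Sigma=U_kU_k^\top/d$, gives
$$
\mathbb Ee_k\ge\frac{\eta a}{1+z_k},\qquad z_k=\frac{t_k}{m_kr_k}.
$$
Since $\widehat{\Phi_2}(z)=\sum_kt_k\le n$, (6) gives (7) for $\Phi_2$. ∎

## C Lower bound for the uniform protocol

*Proof of Theorem 3.* We use observations in $\{-1,1\}$ with means $M^k_{ij}$. Let $\mathbb P_0$ be the law of the run when all matrices are zero, and let $t_k$ be the expected number of requests to matrix $k$ under $\mathbb P_0$. Put
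$$
z_k=\frac{t_k}{\sqrt{m_kd}},\qquad\delta_k^2=\frac1{100(1+z_k)} .
$$
Then $\widehat\Psi(z)\le n$, so $F(\delta^2)\ge\mathcal R(\Psi,n)/100$.

Let $\mathbb P_k$ be the mixture in which $M^k=\delta_kuv^\top$, for independent uniform sign vectors $u,v$, and the other matrices are zero. All these problems belong to $\mathcal M(\rho)$.

Consider the first $N=\lfloor10t_k\rfloor$ observations in the stream of matrix $k$. Let $u',v'$ be independent copies of $u,v$. The $\chi^2$ divergence between the laws of these observations under the mixture and under the null satisfies
$$
1+\chi^2=\mathbb E\Big(1+\delta_k^2\frac{\langle u,u'\rangle\langle v,v'\rangle}{m_kd}\Big)^N
\le\mathbb E\exp\Big(\frac{N^2\delta_k^4\langle u,u'\rangle^2}{2m_k^2d}\Big)
\le\Big(1-\frac{N^2\delta_k^4}{m_kd}\Big)^{-1/2}.
$$
Both inequalities use that sums of independent signs are sub-Gaussian. Since $N^2\delta_k^4/(m_kd)\le1/100$, the two laws are within $1/10$ in total variation.

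By Markov's inequality, the null run reads more than $N$ observations of matrix $k$ with probability at most $1/10$. Coupling the streams gives $\mathrm{TV}(\mathbb P_0,\mathbb P_k)\le1/5$.

Let $\mathcal A_k$ be the event $\|\widehat M^k\|_F^2/(m_kd)<\delta_k^2/4$. We have $e_k\ge\delta_k^2/4$ on $\mathcal A_k^c$ under $\mathbb P_0$, and also on $\mathcal A_k$ under $\mathbb P_k$.

(a) Choose $k$ with $\omega_k\delta_k^2=F(\delta^2)$. One of $\mathbb P_0(\mathcal A_k^c)$ and $\mathbb P_k(\mathcal A_k)$ is at least $2/5$. The worst-case risk is therefore at least $F(\delta^2)/10$.

(b) Let $\mathcal B_k=\{b_k<\delta_k^2/4\}$. Coverage gives $\mathbb P_0(\mathcal B_k\cap\mathcal A_k^c)\le0.1$ and $\mathbb P_k(\mathcal B_k\cap\mathcal A_k)\le0.1$. Hence $\mathbb P_0(\mathcal B_k)\le0.4$, and $\mathbb E_0b_k\ge\delta_k^2/10$ for every $k$. By Jensen's inequality, $\mathbb E_0F(b)\ge F(\delta^2)/10$. ∎

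## D Upper bound for other regression problems

*Proof of Theorem 4.* We run Algorithm 1 with the replication version of $\mathtt{Certify}$, whose proof applies unchanged with $X\sim P_k$. We replace $\mathtt{Refine}$ by the specialist forecaster of Freund et al. (1997).

**The estimator.** Give each pair $(S,g)$ the initial weight $(2K)^{-|S|}\pi_S(g)$. These weights sum to at most $1$, and they are kept from one call to the next. A call $\mathtt{Refine}(k,T)$ performs $T$ steps. At step $t$ it does the following.

1. Form the weighted average $h_t$ of the functions $g_k$ over the pairs with $k\in S$.
2. Draw $(X_t,Y_t)$ from task $k$, and write $\ell_t(h)=(h(X_t)-Y_t)^2$.
3. Multiply the weight of each pair with $k\in S$ by $\exp((\ell_t(h_t)-\ell_t(g_k))/8)$.

The call returns the average of its $T$ functions $h_t$. We number the steps consecutively over all calls and write $k_t$ for the task of step $t$.

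**Cumulative errors.** The map $y\mapsto e^{-(y-Y)^2/8}$ is concave on $[-1,1]$ for $|Y|\le1$, so the total weight never increases. In particular, the weight of $(S,g^S)$ stays at most $1$, which means
$$
\sum_{t:k_t\in S}\big(\ell_t(h_t)-\ell_t(g^S_{k_t})\big)\le8H(S)+8|S|\log(2K). \tag{9}
$$

Let $h$ take values in $[-1,1]$ and be determined before step $t$ is drawn. Put $\xi=\ell_t(h)-\ell_t(f_{k_t})$ and $\Delta=\|h-f_{k_t}\|^2_{L^2(P_{k_t})}$. Then $|\xi|\le4$, and conditionally on the past $\mathbb E\xi=\Delta$ and $\mathbb E\xi^2\le16\Delta$. Hence
$$
\mathbb Ee^{-\xi/32}\le e^{-\Delta/64},\qquad\mathbb Ee^{\xi/32}\le e^{3\Delta/64}.
$$

Write $\Delta_t$ for the error of $h_t$, $c_k=\sum_{t:k_t=k}\Delta_t$, and $N_k$ for the number of steps on task $k$. Put $\Lambda_S=10L+|S|\log(2K)$. Apply the first inequality to $h_t$ and the second to $g^S_{k_t}$. Ville's inequality and a union bound show that, except with probability $2\nu^{-10}$, every nonempty $S$ satisfies
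$$
c(S)\le2\sum_{t:k_t\in S}\big(\ell_t(h_t)-\ell_t(f_{k_t})\big)+64\Lambda_S,
$$
$$
2\sum_{t:k_t\in S}\big(\ell_t(g^S_{k_t})-\ell_t(f_{k_t})\big)\le3\sum_{k\in S}N_k\alpha_k+64\Lambda_S .
$$
With (9), these give $c(S)\le CL\Phi(S)+3\sum_{k\in S}N_k\alpha_k$.

Let $\mathcal E$ be the event that these bounds hold, that (3) holds, and that all calls to $\mathtt{Certify}$ succeed. On $\mathcal E$ we have $\sum_kN_k\le CL^2B$. Integrating over the level sets of any $z\ge0$ then gives
$$
\langle c,z\rangle\le CL\,\widehat\Phi(z)+CL^2B\max_k\alpha_kz_k. \tag{10}
$$

**Useful rounds.** As in Appendix A.5, we may assume $B\ge n/(CL^5)$. Let $z^0$ attain $\mathcal R(\Phi,n/(C_2L^6))$, and set
$$
z_k=\min\big(z_k^0,\ 1/(C_2L^2\alpha_k)\big),
$$
with $1/0=\infty$. For a late $k$, let $T_k^*$ be the least power of two that is at least $4/b_k$. By (4), $T_k^*\le8z_k\le B$.

Consider a useful round on $\mathcal E$. If the returned function has error at most $b_k/576$, then $\beta\le b_k/2$, so $b_k$ is at least halved. Such rounds have total size at most $16z_k$ for task $k$.

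Otherwise, convexity shows that the $\Delta_t$ of the round sum to at least $T_k^*b_k/576$. By (4), such rounds have total size at most $576c_kz_k$ for task $k$.

By (10) and $\sum_kz_k\le\widehat\Phi(z)$, the total useful size is at most $B$ for $C_2$ large. Lemmas 2 and 1(b) give
$$
F(e)\le F(b)\le4F\Big(\frac1{1+z}\Big)\le4C_2L^6\,\mathcal R(\Phi,n)+4C_2L^2F(\alpha),
$$
except with probability $(n+4)\nu^{-10}\le\nu^{-8}$. ∎
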